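# FULL STABILITY AND EXPONENTIAL DECAY OF SENSITIVITY IN CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that full Lipschitzian stability of a sparse problem forces perturbations to act locally. The setting is canonically perturbed composite optimization on a graph, with convex outer functions and possibly nonconvex $\mathcal C^2$ inner data whose Jacobians and Lagrangian Hessians are bounded. If the primal solution has Lipschitz constant $\ell$, then its response to a tilt decays exponentially with distance. The rate has the optimal order $1/\ell$ and is independent of the graph and of all dimensions. Neither nondegeneracy nor a second-order condition is assumed. The response to constraint perturbations decays at the same rate, with an additional multiplier term that cannot be removed in general. We remove it for piecewise linear-quadratic outer functions of bounded curvature. We also remove it for second-order cone and semidefinite constraints of bounded size with bounded multipliers, provided that stability holds on a neighborhood of fixed radius. For these classes, on graphs of subexponential growth and neighborhoods of fixed radius, exponential decay of primal sensitivity is equivalent to uniform Lipschitzian stability in any one $q$-norm, $1\le q\le\infty$.

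**Key words.** variational analysis, full stability, partial strong metric regularity, decay of sensitivity, degenerate constraints, semidefinite programming, complex interpolation

**AMS subject classifications.** 49J53, 90C31, 90C35

## 1. Introduction

A local minimizer is *fully stable* in the sense of Levy, Poliquin, and Rockafellar [8] if it depends on both basic and tilt perturbations in a single-valued and Lipschitzian way, together with the local optimal value. Mordukhovich, Rockafellar, and Sarabi [12], motivated largely by numerical applications, characterized this property in composite models. For polyhedral constraints satisfying a nondegeneracy condition they proved that it amounts to strong regularity of the KKT system; see [11] for conic extensions. Without nondegeneracy, full stability is strictly weaker, since the multipliers may be neither unique nor continuous [2, 10]. This raises the question of which computationally useful consequences of strong regularity follow from stability of the *primal* solution alone.

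For large sparse problems, a principal such consequence is *exponential decay of sensitivity*: a change of data at one node of the underlying graph has an exponentially small effect on distant variables. It underlies overlapping decomposition methods and regret bounds for predictive control [9, 17]. Decay estimates are known for network flow problems [14] and nonlinear dynamic programs [13]. The closest result to ours is due to Shin, Anitescu, and Zavala [17]. They obtain primal-dual decay for nonlinear programs on arbitrary graphs under uniform versions of the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition.

The proof in [17] bounds the whole inverse of the KKT matrix and then uses the decay of inverses of well-conditioned band matrices [5]. Full stability bounds only one block row of that inverse. Example 6.3 shows that the rest of the inverse may be exponentially large in the diameter of the graph, and that even the bounded block row need not decay.

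Our main goal is to show that full stability nevertheless implies locality. Suppose that the constraint Jacobian and the Lagrangian Hessian have norms at most one, and that the primal solution has Lipschitz constant $\ell\ge1$ under canonical perturbations. For *arbitrary* convex outer functions, a tilt $\Delta v$ supported on a node set $J$ then moves the variables on a node set $I$ by at most

$$12\,\ell\, e^{-d(I,J)/(504\ell)}\|\Delta v\|.$$

Although this conclusion concerns only tilts, tilt stability does not imply it. It is stability under *constraint* perturbations that localizes the response to a tilt. The response to constraint perturbations themselves is more delicate, and we determine it as well. All our decay estimates concern primal variables.

Section 2 introduces the model and linearizes it at almost every parameter. Section 3 contains the main new tool, a decay theorem for KKT matrices when only one block row of the inverse is bounded. Section 4 derives the locality estimates for general convex outer functions. Section 5 treats piecewise linear-quadratic and conic models, where we obtain a characterization of exponential decay. Section 6 gives examples showing the scope and sharpness of the results.

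Unmarked norms are Euclidean norms and the associated operator norms. The symbol $^*$ denotes the adjoint of a matrix or the conjugate of a convex function, and $|X|:=(X^*X)^{1/2}$. For a vector made of blocks $x_i$, we write $x_I:=(x_i)_{i\in I}$ and let $\|x\|_q$ be the $q$-norm of $(\|x_i\|)_i$. Finally, $\Delta x:=x'-x$, and likewise for other variables.

## 2. Basic definitions and variational tools

Fix a finite connected graph with distance $d$. The vectors $x,v,y,w$ consist of blocks of arbitrary finite dimensions, indexed by the nodes. Consider the problem

$$\text{minimize }\ \varphi_0(x)+g(x)+\theta(\Phi(x)+w)-\langle v,x\rangle, \tag{2.1}$$

where $\varphi_0$ and $\Phi$ are $\mathcal C^2$, and where $g(x)=\sum_i g_i(x_i)$ and $\theta(\zeta)=\sum_i\theta_i(\zeta_i)$ are proper, lower semicontinuous, and convex. The term $g$ accommodates constraints that are not perturbed.

Put $L(x,y):=\varphi_0(x)+\langle y,\Phi(x)\rangle$. We call $x$ *stationary* for $p=(v,w)$, with *multiplier* $y$, if

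$$v\in\nabla_xL(x,y)+\partial g(x),\qquad y\in\partial\theta(\Phi(x)+w).$$

With $z=(x,y)$, this KKT system reads

$$p\in\Psi(z)+\partial\psi(z),\qquad \Psi(z):=(\nabla_xL(x,y),-\Phi(x)),\quad \psi(z):=g(x)+\theta^*(y). \tag{2.2}$$

We assume throughout that *the block $\Psi_i(z)$ depends only on those $z_j$ with $d(i,j)\le1$*. This can always be arranged by joining the nodes that interact in a cost or constraint term.

**Definition 2.1** (stability with a given constant). Let $U$ be an open set of decision vectors, let $\Omega$ be an open convex set of parameters, and let $\ell\ge1$. Problem (2.1) is *$\ell$-stable* on $(U,\Omega)$ if every $p\in\Omega$ has exactly one stationary point $x(p)\in U$, and $x(\cdot)$ is Lipschitz continuous on $\Omega$ with constant $\ell$. The set of multipliers of $x(p)$ is denoted by $\Lambda(p)$.

This is a quantitative form of the partial strong metric regularity introduced in [12, Definition 3.3]. It does not require $x(p)$ to be a minimizer. We choose units so that

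$$\|\nabla\Phi(x(p))\|\le1,\qquad \|\nabla^2_{xx}L(x(p),y)\|\le1\qquad (p\in\Omega,\ y\in\Lambda(p)). \tag{2.3}$$

If these norms are bounded by $a\ge1$, divide $\varphi_0,g,\Phi,v,w$ by $a$ and replace $\theta$ by $\theta(a\,\cdot)/a$. Stationary points and multipliers are unchanged, (2.3) holds, and $\ell$ becomes $a\ell$.

**Lemma 2.2** (multipliers of stable problems). *If (2.1) is $\ell$-stable on $(U,\Omega)$, then $\Lambda$ is locally bounded and has closed graph over $\Omega$. If also (2.3) holds, then*

$$\langle\Delta y,\Delta w\rangle\ge-3\ell^2\|\Delta p\|^2\qquad(p,p'\in\Omega,\ y\in\Lambda(p),\ y'\in\Lambda(p')). \tag{2.4}$$

*Proof.* Closedness follows from that of $\operatorname{gph}\partial\psi$. Suppose that $p_k\to p\in\Omega$, $y_k\in\Lambda(p_k)$, $\|y_k\|\to\infty$, and $y_k/\|y_k\|\to\bar y$. Write $x=x(p)$. Dividing the subgradient inequalities by $\|y_k\|$ and passing to the limit gives

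$$\langle\bar y,\zeta'-\Phi(x)-w\rangle\le0\quad(\zeta'\in\operatorname{dom}\theta),\qquad \langle\bar y,\nabla\Phi(x)(x'-x)\rangle\ge0\quad(x'\in\operatorname{dom}g). \tag{2.5}$$

For small $s>0$ take $x'=x(v,w+s\bar y)$ and $\zeta'=\Phi(x')+w+s\bar y$. Since $\|x'-x\|\le\ell s$, we obtain $s+o(s)\le0$, a contradiction.

Monotonicity of $\partial\psi$ shows that $\langle\Delta p,\Delta z\rangle$ is at least $\langle\Psi(z')-\Psi(z),\Delta z\rangle$, which equals

$$\big[L(x',y)-L(x,y)-\langle\nabla_xL(x,y),\Delta x\rangle\big]+\big[L(x,y')-L(x',y')+\langle\nabla_xL(x',y'),\Delta x\rangle\big].$$

On a compact segment of $\Omega$ the multipliers are bounded. By (2.3) and uniform continuity of the Hessian, each bracket is at least $-\|\Delta x\|^2$ when $p,p'$ are sufficiently close points of that segment. This gives (2.4) for close points. In general, divide $[p,p']$ into many equal parts and add the resulting inequalities. ∎

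A fully stable minimizer of (2.1) always yields an $\ell$-stable problem on suitable neighborhoods. Indeed, the argument above, with $x'$ the perturbed minimizer, shows that (2.5) forces $\bar y=0$. This is Robinson's constraint qualification. It makes the objective strongly amenable and identifies (2.2) with subdifferential stationarity. In that situation [12, Theorem 3.4(ii)] states that full stability gives a single-valued Lipschitzian localization of the stationary point mapping. Related links between full stability and primal-dual monotonicity are studied in [3].

Degeneracy obstructs linearization at a given parameter, so we linearize almost everywhere. We use the normal map (cf. [15])

$$F(u):=\Psi(\operatorname{prox}_\psi u)+u-\operatorname{prox}_\psi u.$$

Solutions of (2.2) correspond to solutions of $F(u)=p$ through $z=\operatorname{prox}_\psi u$ and $u=z+p-\Psi(z)$.

Wherever $\operatorname{prox}_\psi$ is differentiable, its derivative $\Pi$ is symmetric, satisfies $0\preceq\Pi\preceq\mathrm{Id}$, and is block diagonal with respect to all the blocks $x_i$ and $y_i$. At such a point

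$$F'(u)=\mathrm{Id}-\Pi+K\Pi,\qquad K=\begin{pmatrix}H&A^*\\-A&0\end{pmatrix},\quad H=\nabla^2_{xx}L(x,y),\quad A=\nabla\Phi(x).$$

We say that $(\xi,\eta)$ solves the *linearized system* at $u$ with data $\dot p$ if $(\xi,\eta)=\Pi\dot u$ and $F'(u)\dot u=\dot p$ for some $\dot u$.

**Lemma 2.3** (linearization almost everywhere). *Let (2.1) be $\ell$-stable on $(U,\Omega)$.*

(i) *Suppose that $\operatorname{prox}_\psi$ is differentiable at $u$, that $F(u)\in\Omega$, and that the primal part of $\operatorname{prox}_\psi u$ lies in $U$. Then every solution of the linearized system satisfies $\|\xi\|\le\ell\|\dot p\|$. The same holds in any norm $\|\cdot\|_q$, with the Lipschitz constant of $x(\cdot)$ in that norm.*

(ii) *Almost every $p\in\Omega$ is regular in the following sense: $\Lambda(p)$ is a singleton, $\operatorname{prox}_\psi$ is differentiable at the corresponding $u$, the matrix $F'(u)$ is invertible, and*

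$$z'-z=G(p'-p)+o(\|p'-p\|)\quad\text{for all }z'\in\{x(p')\}\times\Lambda(p'),\qquad G:=\Pi F'(u)^{-1}.$$

*One may also require $u$ to avoid any prescribed null set.*

*Proof.* For $u'$ near $u$, the primal part of $\operatorname{prox}_\psi u'$ is $x(F(u'))$. Taking difference quotients gives (i).

The locally Lipschitz map $F$ sends null sets to null sets. By the area formula [6], it also sends the set where its derivative is singular to a null set. Hence, for almost every $p$, all points of $F^{-1}(p)$ avoid the prescribed null set and are differentiability points of $\operatorname{prox}_\psi$ with $F'$ invertible. In particular, they are isolated in $F^{-1}(p)$.

The points $u$ corresponding to $\{x(p)\}\times\Lambda(p)$ form a convex set, because $\Lambda(p)$ is convex and $\Psi$ is affine in $y$. So there is only one such point. By Lemma 2.2, $u'\to u$ as $p'\to p$, for any choice of multipliers. The expansion now follows from $p'-p=F'(u)(u'-u)+o(\|u'-u\|)$. ∎

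Let $\Sigma=\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$. The matrix $F'(u)^*\Sigma GF'(u)=(\mathrm{Id}-\Pi)\Sigma\Pi+\Pi K^*\Sigma\Pi$ is symmetric. Thus at regular parameters

$$G=\begin{pmatrix}R&-S\\S^*&N\end{pmatrix},\qquad R=R^*,\quad N=N^*,\quad \|R\|,\|S\|\le\ell. \tag{2.6}$$

For data $\dot p=(0,\dot w)$ we have $\langle N\dot w,\dot w\rangle=\langle\Pi\dot u,(\mathrm{Id}-\Pi)\dot u\rangle+\langle H\xi,\xi\rangle$. Under (2.3) this gives

$$N\succeq-\ell^2\mathrm{Id},\qquad\text{and hence}\qquad |N|\preceq N+2\ell^2\mathrm{Id}. \tag{2.7}$$

No upper bound for $N$ is available.

## 3. Exponential decay for partially bounded inverses

Fix a nonempty node set $J$, and let $\chi$ be the operator that multiplies the blocks at node $i$ by $\chi_i:=d(i,J)$. Following Combes and Thomas [4], we complexify the spaces and put $X(t):=e^{t\chi}Xe^{-t\chi}$ for a block matrix $X$ and $t\in\mathbb C$.

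If $X_{ij}=0$ whenever $d(i,j)>1$, then $X(t)=e^{-t}X_-+X_\circ+e^tX_+$. The three coefficients have norms at most $\|X\|$, since they are Fourier coefficients of a family of unitary conjugates of $X$. Consequently

$$\|X(t)-X\|\le3|t|\,\|X\|\qquad(|t|\le1/2). \tag{3.1}$$

The usual argument treats $K(t)-K$ as a small perturbation, which requires a bound on $N$. Instead, we obtain information on $N$ from imaginary $t$ and transfer it to real $t$ by interpolation, in the manner of Stein [18].

Recall the Heinz inequality, a consequence of the three-lines theorem. For positive semidefinite $M,P$ and $0<\alpha\le1$,

$$\|M^\alpha WP^\alpha\|\le\|W\|^{1-\alpha}\|MWP\|^\alpha. \tag{3.2}$$

**Lemma 3.1** (interpolation between a disk and its diameter). *Let $M,P$ be positive semidefinite, and let $W$ be a matrix function holomorphic near the disk $|t|\le r$. Suppose that $\|W(t)\|\le a_0$ on the disk and $\|MW(t)P\|\le a_1$ on its imaginary diameter. Then*

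$$\|M^\alpha W(t)P^\alpha\|\le a_0^{1-\alpha}a_1^\alpha\qquad(|t|\le r/7,\quad 0<\alpha\le3/4).$$

*Proof.* By approximation and scaling we may assume that $M,P$ are positive definite and $a_0=a_1=1$. By symmetry it suffices to consider $\operatorname{Re}t\ge0$. Put

$$\sigma(t):=\frac{r-t}{r+t},\qquad\text{so that}\qquad\operatorname{Re}\sigma(t)=\frac{r^2-|t|^2}{|r+t|^2}.$$

The real part vanishes on the arc of the half-disk and lies in $[0,1]$ on its diameter. Imaginary powers of $M$ and $P$ are unitary. Thus (3.2) shows that the holomorphic function $M^{\sigma(t)}W(t)P^{\sigma(t)}$ has norm at most one on the boundary of the half-disk, and therefore inside it.

For $|t|\le r/7$ we have $s:=\operatorname{Re}\sigma(t)\ge3/4$ and $\|M^sW(t)P^s\|\le1$. Apply (3.2) to $M^s$ and $P^s$ with exponent $\alpha/s$. ∎

**Theorem 3.2** (decay from a bound on one block row). *Let $H=H^*$ and $A$ have norms at most one, and let their blocks vanish for $d(i,j)>1$. Let $\Pi$ be symmetric and block diagonal as in section 2. Suppose that $G=\Pi(\mathrm{Id}-\Pi+K\Pi)^{-1}$ exists and satisfies (2.6) with $\ell\ge1$. Put $\gamma:=1/(504\ell)$. Then*

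$$\|e^{\gamma\chi}Re^{-\gamma\chi}\|\le12\ell, \tag{3.3}$$

*and every $w$ supported on $J$ satisfies*

$$\|e^{\gamma\chi}Sw\|\le27\,\ell^{1/2}\big\langle(|N|+\ell\,\mathrm{Id})w,w\big\rangle^{1/2}. \tag{3.4}$$

*Proof.* Let $r:=7\gamma=1/(72\ell)$ and $|t|\le r$. By (3.1), the matrices

$$B:=A(t)-A,\qquad B':=A(-\bar t)^*-A^*,\qquad Q:=H(t)-H$$

have norms at most $1/(24\ell)$. Define the holomorphic functions of $t$

$$Z:=(\mathrm{Id}+BS)^{-1},\qquad T:=ZB=B(\mathrm{Id}+SB)^{-1}.$$

They satisfy $\|Z\|\le2$ and $\|T\|\le1/(12\ell)$.

Since $\Pi$ commutes with $\chi$, we have $G(t)=\Pi(\mathrm{Id}-\Pi+K(t)\Pi)^{-1}$. Hence $G(t)=G-G(K(t)-K)G(t)$. For arbitrary $v,w$, the pair $(\xi,\eta):=G(t)(v,w)$ therefore satisfies

$$\xi=R\hat v-S\hat w,\qquad \eta=S^*\hat v+N\hat w,\qquad \hat v:=v-Q\xi-B'\eta,\qquad \hat w:=w+B\xi. \tag{3.5}$$

Substituting the first relation into the last gives

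$$\hat w=Zw+TR\hat v. \tag{3.6}$$

*Step 1: imaginary $t$.* Here $e^{t\chi}$ is unitary, so $\|R(t)\|,\|S(t)\|\le\ell$, and

$$\xi=R(t)v-S(t)w,\qquad\eta=S(t)^*v+N(t)w.$$

For fixed $w$, the linear part of the affine map $v\mapsto\hat v$ is within $1/12$ of the identity. We may therefore prescribe $\hat v$ freely.

First take $w=0$ and any $\hat v$. Then $\|v\|\le2\|\hat v\|$ and $\|\eta\|\le2\ell\|\hat v\|$. By (3.5) and (3.6), $NTR\hat v=\eta-S^*\hat v$. Thus

$$\big\|\,|N|\,T\,|R|\,\big\|=\|NTR\|\le3\ell. \tag{3.7}$$

Next take $\hat v=0$ and any $w$. Then $\|\xi\|=\|SZw\|\le2\ell\|w\|$, $\eta=NZw$, and $v=Q\xi+B'\eta$. It follows that

$$\|\eta\|\le\tfrac1{24}(\|\xi\|+\|\eta\|)+\|N(t)w\|,$$

and so $\|NZw\|\le2\|(|N(t)|+\ell\,\mathrm{Id})w\|$ for all $w$. Apply (3.2) with $M=|N|$, $W=Z$, $P=(|N(t)|+\ell\,\mathrm{Id})^{-1}$, and $\alpha=1/2$. This gives

$$\big\||N|^{1/2}Zw\big\|\le2\big\langle(|N(t)|+\ell\,\mathrm{Id})w,w\big\rangle^{1/2}.$$

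From now on let $w$ be supported on $J$, so that $e^{t\chi}w=w$. Since $|N(t)|=e^{t\chi}|N|e^{-t\chi}$ for imaginary $t$, we obtain

$$\big\||N|^{1/2}Zw\big\|\le2\rho,\qquad\rho:=\big\langle(|N|+\ell\,\mathrm{Id})w,w\big\rangle^{1/2}. \tag{3.8}$$

*Step 2: complex $t$.* Apply Lemma 3.1 to $T$, using (3.7), with $\alpha=1/4$ and $\alpha=3/4$. Apply it also to the column $Zw$, using (3.8), with $M=|N|^{1/2}$, $P=1$, and $\alpha=1/2$. For all $|t|\le\gamma$ we get

$$\big\||N|^{1/4}T|R|^{1/4}\big\|\le\tfrac14\ell^{-1/2},\qquad \big\||N|^{3/4}T|R|^{3/4}\big\|\le2\ell^{1/2},\qquad \big\||N|^{1/4}Zw\big\|\le2(\rho\|w\|)^{1/2}. \tag{3.9}$$

*Step 3: $t=\gamma$.* Inserting the formula for $\eta$ into the definition of $\hat v$ yields

$$\hat v=(\mathrm{Id}+B'S^*)^{-1}(v-Q\xi)-T'N\hat w,\qquad T':=(\mathrm{Id}+B'S^*)^{-1}B'.$$

Here $T'$ is the adjoint of the value of $T$ at $-\gamma$, so (3.9) applies to $T'^*$.

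Put $\mu:=\||R|^{3/4}\hat v\|$. Each of $R$ and $N$ is the product of its absolute value and an orthogonal matrix commuting with it. Hence (3.6) and (3.9) imply

$$\big\||N|^{1/4}\hat w\big\|\le2(\rho\|w\|)^{1/2}+\tfrac14\ell^{-1/2}\mu,\qquad \mu\le2\ell^{3/4}\|v-Q\xi\|+2\ell^{1/2}\big\||N|^{1/4}\hat w\big\|.$$

Combining the two inequalities gives $\mu\le4\ell^{3/4}\|v-Q\xi\|+8(\ell\rho\|w\|)^{1/2}$. Since $\xi=(\mathrm{Id}+SB)^{-1}(R\hat v-Sw)$, we conclude that

$$\|\xi\|\le2\ell^{1/4}\mu+2\ell\|w\|\le8\ell\|v\|+\tfrac13\|\xi\|+16\ell^{3/4}(\rho\|w\|)^{1/2}+2\ell\|w\|.$$

Finally, $\|w\|\le\ell^{-1/2}\rho$, so $\|\xi\|\le12\ell\|v\|+27\ell^{1/2}\rho$. As $\xi=R(\gamma)v-e^{\gamma\chi}Sw$, both assertions follow. ∎

## 4. Locality in composite models of optimization

We now integrate these estimates. The block $N$ is unbounded, but its integral along a segment is controlled by the multipliers at the endpoints.

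**Theorem 4.1** (stability implies exponential decay). *Let (2.1) be $\ell$-stable on $(U,\Omega)$ and satisfy (2.3), and put $\gamma=1/(504\ell)$. Let $p,p'\in\Omega$ differ only on the node set $J$, and let $x=x(p)$ and $x'=x(p')$. The following hold for every node set $I$.*

(i) *If $w'=w$, then*

$$\|\Delta x_I\|\le12\,\ell\,e^{-\gamma d(I,J)}\|\Delta v\|.$$

(ii) *In general, for all $y\in\Lambda(p)$ and $y'\in\Lambda(p')$,*

$$\|\Delta x_I\|\le e^{-\gamma d(I,J)}\Big(66\,\ell^{3/2}\|\Delta p\|+27\,\ell^{1/2}|\langle\Delta y,\Delta w\rangle|^{1/2}\Big).$$

*Proof.* Write $p_s=p+s\Delta p$, and assume first that $p_s$ is regular for almost every $s\in[0,1]$. The Lipschitz curve $x(p_s)$ then has derivative $R\Delta v-S\Delta w$ almost everywhere. Since $e^{\gamma\chi}\Delta v=\Delta v$, integration of (3.3) gives (i).

Choose any $y_s\in\Lambda(p_s)$. By (2.4), the function

$$k(s):=\langle y_s,\Delta w\rangle+3\ell^2\|\Delta p\|^2s$$

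is nondecreasing. By Lemma 2.3(ii), almost everywhere

$$k'(s)=\langle S^*\Delta v+N\Delta w,\Delta w\rangle+3\ell^2\|\Delta p\|^2.$$

Together with (2.7), this gives $\langle(|N|+\ell\,\mathrm{Id})\Delta w,\Delta w\rangle\le k'(s)+\ell^2\|\Delta p\|^2$. Now use Theorem 3.2, the Cauchy–Schwarz inequality, and $\int_0^1k'\le k(1)-k(0)$ to obtain

$$\|e^{\gamma\chi}\Delta x\|\le12\ell\|\Delta v\|+27\ell^{1/2}\big(\langle y_1-y_0,\Delta w\rangle+4\ell^2\|\Delta p\|^2\big)^{1/2}. \tag{4.1}$$

For an arbitrary segment, Fubini's theorem shows that almost every small translate has the regularity used above. Let the translation tend to zero. This proves (i), and by Lemma 2.2 it proves (4.1) for *some* multipliers at the endpoints.

To allow prescribed multipliers $y,y'$, apply this conclusion to $[p_\varepsilon,p_{1-\varepsilon}]$. By (2.4), the multipliers it provides satisfy

$$\langle y_{1-\varepsilon}-y_\varepsilon,\Delta w\rangle\le\langle y'-y,\Delta w\rangle+6\varepsilon\ell^2\|\Delta p\|^2.$$

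Letting $\varepsilon\downarrow0$ gives (4.1) with $y_0=y$ and $y_1=y'$, which implies (ii). ∎

Our first consequence is that a solution can be approximated from nearby data alone. No stability is required of the truncated problem that produces the approximation.

**Corollary 4.2** (accuracy of local subproblems). *Let (2.1) be $\ell$-stable on $(U,\Omega)$, with $U$ the whole space, and satisfy (2.3). Assume that $\Psi$ has Lipschitz constant $2$. Let $z$ solve (2.2) for $p\in\Omega$, and let $z'$ satisfy the same relations only at the nodes within an integer distance $r$ of $I$. Put $J:=\{j\mid d(j,I)\in\{r,r+1\}\}$. If $\Omega$ contains the closed ball of radius $2\|\Delta z_J\|$ about $p$, then*

$$\|\Delta x_I\|\le171\,\ell^{3/2}e^{-\gamma r}\|\Delta z_J\|.$$

*Proof.* Let $\hat z$ equal $z'$ within distance $r$ of $I$ and $z$ elsewhere. Define $\hat p_j-p_j$ as $\Psi_j(\hat z)-\Psi_j(z')$ at the former nodes and as $\Psi_j(\hat z)-\Psi_j(z)$ at the latter. Then $\hat z$ solves (2.2) for $\hat p$. By sparsity, $\hat p-p$ is supported on $J$ and has norm at most $2\|\Delta z_J\|$. Apply Theorem 4.1(ii). ∎

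Our second consequence converts Euclidean stability into stability in the maximum norm, with a constant independent of the number of nodes.

**Corollary 4.3** (stability in the maximum norm). *Let (2.1) be $\ell$-stable on $(U,\Omega)$ and satisfy (2.3), where $\Omega$ is a product of sets for the individual blocks $v_i$ and $w_i$. Suppose that all multipliers satisfy $\|y\|_\infty\le b$, and that every ball of radius $r$ in the graph has at most $b(1+r)^k$ nodes. Then for $p,p'\in\Omega$ and $\delta>0$ with $\|\Delta w\|_\infty\le\delta$,*

$$\|\Delta x\|_\infty\le C\big(\|\Delta v\|_\infty+\delta\log^{k/2}(2+1/\delta)\big),\qquad C=C(\ell,b,k).$$

*Proof.* Fix a node $i$. Changing $v$ one block at a time moves $x_i$ by at most $C\|\Delta v\|_\infty$, by Theorem 4.1(i). Changing $w$ on the ball of radius $r$ about $i$ moves it by at most $\ell\delta(b(1+r)^k)^{1/2}$. Changing the remaining blocks one at a time moves it by at most $C(\delta+\sqrt\delta)e^{-\gamma r/2}$, by Theorem 4.1(ii). Take $r=\gamma^{-1}\log(2+1/\delta)$. ∎

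## 5. Characterizations for piecewise linear-quadratic and conic models

We now remove the multiplier term for the principal classes of constrained optimization. Fix $b\ge1$, and assume throughout this section the following structure.

**(C)** We have $g=0$. Each $\theta_i$ is a separable sum of convex piecewise linear-quadratic functions, whose pieces have Hessians of norm at most $b$, and indicator functions of second-order or positive semidefinite cones. If such cones occur, then $\dim w_i\le b$ and all multipliers under consideration satisfy $\|y\|_\infty\le b$.

This includes nonlinear programs, as well as the polyhedral constraints and the piecewise linear-quadratic penalties of [12]. Given a nominal parameter $\bar p$, put $\Omega_\delta:=\{p\mid\|p-\bar p\|_\infty<\delta\}$.

The cones have unbounded curvature. However, their large curvatures can be rescaled, independently at each node, by small changes of $w$. The next lemma makes this precise.

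**Lemma 5.1** (bounded and scalable curvature). *Assume (C), and let (2.1) be $\ell$-stable on $(U,\Omega_{2\delta})$ with $\delta\le1$. Put $\beta:=2b^2/\delta$. For almost every $p\in\Omega_\delta$ there are*

- *a nodewise orthogonal splitting $Y_0\oplus Y_1$ of the multiplier space,*
- *a block diagonal operator $D$ on $Y_0$ with $\|D\|\le\beta$, and*
- *a block diagonal operator $E$ on $Y_1$*

*with the following property. Let $\tau$ multiply the block at each node $i$ by a number $\tau_i\in(0,1]$. Then*

$$H\xi+A^*\eta=v,\qquad\eta_0=D(A_0\xi+w_0),\qquad\tau E\eta_1=A_1\xi+w_1 \tag{5.1}$$

*is the linearized system, with data $(v,w)$, at a point satisfying the assumptions of Lemma 2.3(i). For $\tau=\mathrm{Id}$ it is the linearized system at $p$. Here the subscripts $0,1$ denote components in $Y_0,Y_1$.*

*Proof.* We treat each summand of $\theta_i$ separately. Its component of the normal map variable is $u=\zeta+y$, where $\zeta$ is the argument of the summand. Its contribution to the linearized system is the relation between $\eta=\Pi\dot u$ and $\dot\zeta=(\mathrm{Id}-\Pi)\dot u$, where $\dot\zeta$ is the corresponding component of $A\xi+w$. By Lemma 2.3(ii) we may discard a null set of points $u$.

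For a piecewise linear-quadratic summand, the proximal mapping is piecewise affine [16, Proposition 12.30]. Near almost every $u$ it is affine and takes values in a single piece. For small $|s|$, the vector $y+s\eta$ is then a subgradient at the point $\zeta+s\dot\zeta$ of that piece. Differentiating along this line gives $\langle\eta,\dot\zeta\rangle\le b\|\dot\zeta\|^2$. Assign the eigenspace of $\Pi$ for the eigenvalue one to $Y_1$, with $E=0$. On its complement, $\eta=D\dot\zeta$ with $0\preceq D\preceq b\,\mathrm{Id}$.

For a positive semidefinite cone, $\zeta$ and $y$ are the projections of $u$ onto the cone and its polar. We may assume that the eigenvalues $\lambda_a$ of $u$ are nonzero. The projections are then differentiable, and their derivatives act entrywise in an eigenbasis by divided differences [20]. Thus

$$\eta_{ac}=0\ \ (\lambda_a,\lambda_c>0),\qquad\dot\zeta_{ac}=0\ \ (\lambda_a,\lambda_c<0),\qquad\dot\zeta_{ac}=\frac{\lambda_a}{|\lambda_c|}\eta_{ac}\ \ (\lambda_a>0>\lambda_c).$$

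The same formulas hold for a second-order cone [20]. There $u=\lambda_1e_1+\lambda_2e_2$ is the spectral decomposition, and the indices $11$, $22$, $12$ refer to $\mathbb Re_1$, $\mathbb Re_2$, and the orthogonal complement of their sum.

Call a positive eigenvalue *small* if it is at most $\delta/b$. Assign to $Y_1$ the components indexed by two negative eigenvalues, or by a negative and a small one. This defines $E$. On the other components $\eta=D\dot\zeta$ with $\|D\|\le\beta$, because negative eigenvalues have modulus at most $\sqrt2\,b$.

Now multiply all small eigenvalues at node $i$ by $\tau_i$. This leaves $x$, $y$, and hence $H$ and $A$ unchanged. It moves the parameter $w_i$ by at most $\delta$, so the parameter stays in $\Omega_{2\delta}$. It preserves $D$ and replaces $E$ by $\tau E$. ∎

Bounds that hold for all diagonal scalings are familiar from weighted least squares [19]. Here such a bound lets us replace a constraint perturbation by a localized shift of $x$ and a localized tilt.

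**Lemma 5.2** (reduction of basic perturbations to tilts). *Let $p$ be a regular parameter at which the conclusion of Lemma 5.1 holds. Let $\ell_q$ be a Lipschitz constant of $x(\cdot)$ on $\Omega_{2\delta}$ in the norm $\|\cdot\|_q$. With $\chi=d(\cdot,J)$, choose $\varepsilon>0$ such that $\|A_1(\varepsilon)-A_1\|_q\le1/(2\ell_q)$. Then for every $w$ supported on $J$ there is $\xi^w$, depending linearly on $w$, such that*

$$\|e^{\varepsilon\chi}\xi^w\|_q\le2\ell_q\|w\|_q,\qquad Sw=\xi^w+R\big(A_0^*D(w_0-A_0\xi^w)-H\xi^w\big). \tag{5.2}$$

*Proof.* Put $\widetilde H:=H+A_0^*DA_0$ and $\mathcal X:=\{\xi\mid\widetilde H\xi\in\operatorname{rge}A_1^*\}$. Since $\widetilde H$ is square, $\dim\mathcal X\ge\operatorname{rank}A_1$.

Take $\xi\in\mathcal X$, say with $\widetilde H\xi+A_1^*\eta'=0$, and take $\kappa\in\ker A_1^*$. For small $s>0$, apply Lemma 2.3(i) to (5.1) with

$$\tau=se^{\varepsilon\chi},\qquad\eta_1=\eta'-\kappa/s,\qquad v=0,\qquad w_0=0,\qquad w_1=\tau E\eta_1-A_1\xi.$$

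Letting $s\downarrow0$ gives $\|\xi\|_q\le\ell_q\|A_1\xi+e^{\varepsilon\chi}E\kappa\|_q$. By the choice of $\varepsilon$,

$$\|\xi\|_q\le2\ell_q\|A_1(\varepsilon)\xi+e^{\varepsilon\chi}E\kappa\|_q. \tag{5.3}$$

Consider the linear map $(\xi,\kappa)\mapsto A_1(\varepsilon)\xi+e^{\varepsilon\chi}E\kappa$ from $\mathcal X\times\ker A_1^*$ to $Y_1$. If it vanishes at $(\xi,\kappa)$, then $\xi=0$ and $E\kappa=0$. Thus $(0,\kappa)$ solves (5.1) with zero data and $\tau=\mathrm{Id}$, and regularity gives $\kappa=0$. The map is therefore injective. Its domain has dimension at least $\dim Y_1$, so it is bijective.

Given $w$ supported on $J$, let $(\xi,\kappa)$ be the preimage of $w_1=e^{\varepsilon\chi}w_1$, and put $\xi^w:=e^{-\varepsilon\chi}\xi$. The estimate in (5.2) follows from (5.3), and $A_1\xi^w+E\kappa=w_1$. Hence $-\xi^w$, together with $\eta_0=D(w_0-A_0\xi^w)$ and $\eta_1=\kappa$, solves (5.1) for $\tau=\mathrm{Id}$, the given $w$, and $v=A_0^*\eta_0-H\xi^w$. This means that $-\xi^w=Rv-Sw$. ∎

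**Theorem 5.3** (Lipschitzian decay without nondegeneracy). *Let (2.1) be $\ell$-stable on $(U,\Omega_{2\delta})$ with $\delta\le1$, and assume (C) and (2.3) there. If $p,p'\in\Omega_\delta$ differ only on $J$, then for every node set $I$*

$$\|x_I(p')-x_I(p)\|\le200\,\beta\,\ell^2e^{-d(I,J)/(504\ell)}\|p'-p\|,\qquad\beta=2b^2/\delta.$$

*If all $\theta_i$ are piecewise linear-quadratic, this holds with $\beta=b$ on any $\Omega$ where the problem is $\ell$-stable and satisfies (2.3).*

*Proof.* By (3.1), Lemma 5.2 applies with $q=2$ and $\varepsilon=\gamma$, and the conjugates of $H$, $A_0$, and $A_0^*$ by $e^{\gamma\chi}$ have norms at most $2$. The vector to which $R$ is applied in (5.2) therefore has weighted norm at most $14\beta\ell\|w\|$. By (3.3),

$$\|e^{\gamma\chi}Sw\|\le(2\ell+168\beta\ell^2)\|w\|$$

at almost every $p\in\Omega_\delta$. Integrate this estimate and (3.3) along segments, as in Theorem 4.1.

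In the piecewise linear-quadratic case, the proof of Lemma 5.1 gives $\|D\|\le b$ and $E=0$ without moving the parameter. This proves the last assertion. ∎

We can now characterize exponential decay for a family of problems, such as all horizons of a control problem. The graphs of the family have *subexponential growth* if, for each $\varepsilon>0$, there is a common bound

$$\sum_j e^{-\varepsilon d(i,j)}\le\Gamma(\varepsilon)<\infty\quad\text{for all nodes }i.$$

The next result is a nonlinear counterpart of theorems on the norm independence of invertibility and lower bounds for localized matrices [1, 7].

**Theorem 5.4** (equivalence between uniform stability and exponential decay). *Consider a family of problems (2.1) on graphs of subexponential growth. Suppose that, for common constants $b$ and $\delta_0\le1$, each problem has a unique stationary point $x(p)$ in an open set $U$ for every $p\in\Omega_{\delta_0}$, and satisfies (C) and (2.3) there. The following are equivalent, where all constants, including $\delta\in(0,\delta_0]$, are common to the family.*

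(i) *For some $q\in[1,\infty]$ and some $\ell,\delta$, each $x(\cdot)$ is $\ell$-Lipschitz on $\Omega_\delta$ in the norm $\|\cdot\|_q$.*

(ii) *For some $\ell,\delta$, this holds for all $q\in[1,\infty]$.*

(iii) *For some $C,\gamma,\delta>0$,*

$$\|x_i(p')-x_i(p)\|\le C\sum_je^{-\gamma d(i,j)}\|p'_j-p_j\|\quad\text{for all }i\text{ and all }p,p'\in\Omega_\delta.$$

*Proof.* The Schur test gives (iii)⇒(ii), and (ii)⇒(i) is trivial.

Assume (i). Each problem is then stable in the Euclidean norm, with a constant that may so far depend on the problem. Hence Lemmas 2.3 and 5.1 apply at almost every $p\in\Omega_{\delta/2}$. Since $R$ is symmetric, $\|R\|$ equals its spectral radius, and so $\|R\|\le\|R\|_q\le\ell$.

Each ball of radius one has at most $e\Gamma(1)$ nodes. Thus $\|A_1(\varepsilon)-A_1\|_q\le e\Gamma(1)(e^\varepsilon-1)$, and Lemma 5.2 applies with a common $\varepsilon>0$. Apply it to each singleton $J=\{j\}$ and add the results. We obtain a matrix $X$ with $\|X_{ij}\|\le2\ell e^{-\varepsilon d(i,j)}$ such that the identity in (5.2) holds for all $w$, with $\xi^w=Xw$.

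The Schur test gives $\|X\|\le2\ell\Gamma(\varepsilon)$, so $\|S\|$ has a common bound. The mappings $x(\cdot)$ therefore have a common Euclidean Lipschitz constant on $\Omega_{\delta/2}$. Theorem 5.3, applied to one block of $p'-p$ at a time, gives (iii) on $\Omega_{\delta/4}$. ∎

## 6. Examples and sharpness of the estimates

In these examples the graph is a path of length $m$. The derivative bounds are absolute constants, so the rescaling after (2.3) changes only absolute factors.

**Example 6.1** (uniform stability with degeneracy at every node). Let $P_i,Q_i$ be $2\times2$ matrices with $0\preceq P_i,Q_i\preceq\frac14\mathrm{Id}$, and put $x_{-1}=x_{m+1}=0$. For $\|v\|_\infty<1$,

$$\text{minimize }\sum_{i=0}^m(1-v_i)x_i\quad\text{subject to}\quad x_i\mathrm{Id}-x_{i-1}P_i-x_{i+1}Q_i+w_i\succeq0.$$

Feasibility means $x\ge\mathcal T(x)$, where $\mathcal T(x)_i=\lambda_{\max}(x_{i-1}P_i+x_{i+1}Q_i-w_i)$. The map $\mathcal T$ preserves order and is a contraction with factor $1/2$. Its fixed point is therefore the least feasible point and the unique minimizer. Slater's condition holds, so the problem is $2$-stable for every $m$.

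The multipliers $-Y_i$ satisfy $Y_i\succeq0$ and

$$\operatorname{tr}Y_i=1-v_i+\langle P_{i+1},Y_{i+1}\rangle+\langle Q_{i-1},Y_{i-1}\rangle,$$

with terms outside the path omitted. Hence $\operatorname{tr}Y_i\le4$, and Theorem 5.4 applies. At $w=0$ every constraint matrix vanishes, and each $Y_i/\operatorname{tr}Y_i$ can be prescribed freely. Thus nondegeneracy and uniqueness of multipliers fail at every node.

**Example 6.2** (optimality of the rate and insufficiency of tilt stability). For $\lambda\ge2$, minimize

$$\frac12\|x\|^2+\frac{\lambda^2}2\sum_{j=1}^m\Big(\frac{x_j-x_{j-1}}2+w_j\Big)^2-\langle v,x\rangle.$$

The singular value decomposition of $A$ gives $\|R\|\le1$ and $\|S\|\le\lambda/2$, so the problem is $\lambda$-stable.

Define $\mu\le2/\lambda$ by $\sinh(\mu/2)=1/\lambda$. Then $x_j=\cosh(\mu(m+\frac12-j))$ is the solution for $w=0$ and the tilt supported at node $0$ with $v_0=\sum_jx_j$. Thus

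$$x_m\ge\frac{e^{-2m/\lambda}}{m+1}\,v_0.$$

Letting $m\to\infty$ shows that the order $1/\ell$ of the rate in Theorem 4.1 is optimal.

Now replace the penalties by equality constraints. LICQ holds, the cost is strongly convex with constant one, and the tilt modulus is one. Yet a tilt at node $0$ gives $x_m=v_0/(m+1)$. Uniform tilt stability and uniform second-order growth therefore do not imply exponential decay.

**Example 6.3** (necessity of the multiplier term and the logarithm). Let $c=(0,c_1,\dots,c_m)$ be a nonnegative unit vector, and

$$\text{minimize }\ \frac12x_0^2+\frac12\sum_{j=1}^m2^jc_j(x_j+w_j)^2-\langle v,x\rangle\quad\text{subject to}\quad x_j-\tfrac12x_{j-1}+\widetilde w_j=0\quad(1\le j\le m).$$

The squares in the sum are regarded as outer functions. Feasible points have the form $x=x_0h+\Theta\widetilde w$, where $h_j=2^{-j}$ and $\|\Theta\|\le2$. Optimality gives

$$(1+\langle c,h\rangle)\,x_0=\langle v,h\rangle-\langle c,\Theta\widetilde w+w\rangle.$$

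Hence the problem is globally $5$-stable for all $m$ and $c$.

If $c_m=1$, then $|\partial x_0/\partial w_m|\ge1/2$, while the corresponding diagonal entry of $N$ is at least $2^{m-1}$. The infinitesimal response to $w_m$ does not decay at all. So the multiplier term in Theorem 4.1(ii) cannot be omitted.

In this case the same derivative arises at zero parameters if the last square is replaced by the Euclidean norm of $(x_m+w_m,\,2^{-m}+w'_m)$. That term can be written with one second-order cone constraint, and the Lipschitz constant stays bounded on a neighborhood that shrinks with $m$. Thus the estimate of Theorem 5.3 must depend on $\delta$ when cones occur.

Finally, take $c_j=m^{-1/2}$ and $\delta=2^{-m}$. On the box where all parameter coordinates have modulus less than $2\delta$, the multipliers $2^jc_j(x_j+w_j)$ are bounded by an absolute constant. So are the equality multipliers, by backward recursion. Setting all $w_j=\delta$ and the other parameters to zero gives

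$$|x_0|\ge\tfrac12\,\delta\sqrt{\log_2(1/\delta)}.$$

The logarithm in Corollary 4.3 is therefore sharp for $k=1$.

**Remark 6.4** (open questions). We have assumed stability under canonical perturbations, and Example 6.2 shows that arbitrary smaller families of perturbations do not suffice. It would be useful to know which ones do. We also do not know whether Theorem 5.3 extends to all $\mathcal C^2$-cone reducible constraints, since Lemma 5.1 uses the spectral structure of the cones.
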